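# An Off-policy Policy Gradient Theorem Without Emphatic Weightings

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient of the off-policy objective weights states by an emphatic weighting, and actors that ignore this weighting can converge to the wrong policy. Existing corrections use products of importance sampling ratios or assume that an additional function can be represented. We show that the weighting does not have to be estimated. Any suitably bounded weighting of behaviour states that predicts the effect of $k$ random changes to the policy gives the true gradient up to error $O(\sqrt{\log C/k})$, where $C$ measures state coverage. The bound is independent of the number of parameters and states, and covers stochastic and deterministic policies.

It follows that the gradient of a stochastic policy can be estimated at the statistical rate of any off-policy evaluation method. We also give an actor that reaches an $\varepsilon$-stationary point with $O(\varepsilon^{-3}\log(C/\varepsilon))$ calls to an ordinary critic. Two lower bounds complete the picture. The rate $\sqrt{\log C/k}$ cannot be improved with exact action values and subexponentially many episodes, and $\Omega(\varepsilon^{-3}\log C)$ calls to a first-order critic are necessary for stationarity.

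## 1 Introduction

An off-policy agent improves one policy using experience generated by another. This lets it reuse old data and learn several behaviours from the same interaction. Actor-critic methods divide the work in two: a critic evaluates the target policy, and an actor uses the evaluation to improve it.

On-policy, this division is justified by the policy gradient theorem [Sutton et al., 2000]. Off-policy, the states arrive with the wrong frequencies. OffPAC [Degris et al., 2012] and DPG [Silver et al., 2014] leave these frequencies uncorrected, which is sound for tabular actors [Laroche and Tachet des Combes, 2021]. Imani et al. [2018] showed that the exact gradient for a general actor uses the *emphatic weighting*, and that the uncorrected update can fail even with a perfect critic. Their algorithm, ACE, estimates the weighting with a trace whose variance can be infinite [Sutton et al., 2016]. They left open how to estimate it effectively, and how to estimate it at all for deterministic policies.

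Later work adds further learned components. One approach fits the weighting with a function class [Liu et al., 2019; Zhang et al., 2020; Graves et al., 2023; Huang and Jiang, 2024]. Another learns a gradient critic with one output per actor parameter [Tosatto et al., 2022; Ni et al., 2022]. Doubly robust methods combine the two [Kallus and Uehara, 2020; Xu et al., 2021]. These guarantees depend on how well the added functions are represented. Natural-gradient analyses instead incur an error for incompatibility between actor and critic [Li et al., 2026]. Finite differences of estimated values need no such assumptions, but their cost grows with the number of parameters [Nesterov and Spokoiny, 2017; Vijayan and Prashanth, 2021].

In this work, we determine what it costs to follow the true off-policy gradient with only behaviour states and an ordinary critic.

- A number of critic calls that is logarithmic in coverage, and independent of dimension, determines the whole gradient (Theorem 1). For stochastic policies, the gradient inherits the statistical rate of policy evaluation (Theorem 2).
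- An $\varepsilon$-stationary point can be found with $O(\varepsilon^{-3}\log(C/\varepsilon))$ critic calls, with the objective increasing at every step (Theorem 3).
- Both counts are optimal (Theorems 4 and 5), the second among methods that use first-order information from the critic and up to a factor $\log(1/\varepsilon)$ when $C<1/\varepsilon$. In particular, given only the critic of the current policy, no estimator of the emphatic weighting works in general without exponentially many episodes.

Several tools are borrowed. Choosing weights to reproduce known totals is survey calibration [Deville and Särndal, 1992]. Recovery from random projections goes back to Gordon [1988], and has been applied to gradients that are assumed sparse [Wang et al., 2018]. Here the necessary structure follows from the policy gradient theorem and coverage. Surrogate gradient subspaces appear in Maheswaranathan et al. [2019] and Zhou et al. [2021]. Random search is known to be dimension-free under a bound on the effective rank of the Hessian [Malladi et al., 2023], which we do not assume.

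## 2 Problem Formulation

We consider a Markov decision process with measurable state and action spaces and transition-based discounting. The behaviour policy $\mu$ has long-run state distribution $d_\mu$. The target policy $\pi_\theta$, with $\theta\in\mathbb R^d$, has values $v_\theta$ and $q_\theta$ and discounted transition kernel $P_\theta$. For an interest function $i\ge0$, the objective and the emphatic weighting are

$$J(\theta)=\int i\,v_\theta\,\mathrm d d_\mu,\qquad m_\theta=\sum_{t\ge0}(i\,d_\mu)P_\theta^t .$$

The *local gradient* at a state is

$$g_\theta(s)=\sum_a\nabla_\theta\pi_\theta(a|s)\,q_\theta(s,a)\qquad\text{or}\qquad g_\theta(s)=\nabla_\theta\pi_\theta(s)\,\nabla_aq_\theta(s,a)\big|_{a=\pi_\theta(s)},$$

for stochastic and deterministic policies respectively. Imani et al. [2018, Theorems 1 and 2] proved

$$\nabla J(\theta)=\int g_\theta\,\mathrm dm_\theta \tag{1}$$

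for finite MDPs in the first case and under continuity conditions in the second. We consider tasks on which (1) holds. We scale the interest so that $m_\theta$ has mass at most one. For a constant discount $\gamma$, the standard objective corresponds to $i\equiv1-\gamma$.

Unmarked norms are Euclidean, and $c$ denotes a positive absolute constant that may change between occurrences.

**Assumption 1 (Regularity).** We have $\sup J-J(\theta_0)\le\Delta$, and for all $\theta,\theta',s$,

$$\|g_\theta(s)\|\le G,\qquad \|g_\theta(s)-g_{\theta'}(s)\|\le\tfrac L2\|\theta-\theta'\|,\qquad G\|m_\theta-m_{\theta'}\|_1\le\tfrac L2\|\theta-\theta'\|.$$

By (1), $\nabla J$ is then $L$-Lipschitz. With bounded rewards and a constant discount, the assumption holds for any softmax network whose logits have bounded gradients and Hessians of bounded operator norm. In that case $G$ and $L$ are polynomial in $1/(1-\gamma)$.

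**Assumption 2 (Coverage).** For some $C\ge2$ and every $\theta$, the density $w_\theta=\mathrm dm_\theta/\mathrm dd_\mu$ exists and is at most $C$.

We assume nothing about the form of $w_\theta$. The actor knows the constants above and can draw independent states from $d_\mu$. It can also call a *$\tau$-accurate critic*, which on input $\theta$ returns a number $\hat J(\theta)$ and a function $\hat g_\theta$ with

$$|\hat J(\theta)-J(\theta)|\le\tau,\qquad\int\|\hat g_\theta-g_\theta\|\,\mathrm dd_\mu\le\tau .$$

Both are computed from an estimate of $q_\theta$. The errors may be adversarial. By projecting, we may assume $\|\hat g_\theta\|\le G$. The goal is an *$\varepsilon$-stationary point*, meaning $\|\nabla J(\theta)\|\le\varepsilon$.

## 3 Off-Policy Policy Gradient Theorem without Emphatic Weightings

By (1), the derivative of $J$ in a direction $u$ is the emphatically weighted average of $\langle u,g_\theta\rangle$. The critic can measure this derivative without knowing the weighting. For $h=2\sqrt{\tau/L}$, define

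$$b(\theta,u)=\frac{\|u\|}{h}\Big(\hat J\big(\theta+hu/\|u\|\big)-\hat J(\theta)\Big),$$

with $b(\theta,0)=0$. Smoothness gives

$$|b(\theta,u)-\langle u,\nabla J(\theta)\rangle|\le\|u\|\Big(\frac{Lh}2+\frac{2\tau}h\Big)=2\|u\|\sqrt{L\tau}. \tag{2}$$

Each such *probe* places one linear constraint on the weighting.

Call the critic at $\theta$ and then draw $S_1,\dots,S_N\sim d_\mu$. Draw independent standard Gaussian vectors $u_1,\dots,u_k$ in the span of the $\hat g_\theta(S_l)$. For $w\in\mathbb R^N$, let $x(w)=\frac1N\sum_lw_l\,\hat g_\theta(S_l)$ be the reweighted update. We call $w$ *calibrated* at tolerance $\eta$ if

$$0\le w_l\le C,\qquad\frac1N\sum_lw_l\le2,\qquad\frac1k\sum_j\big(\langle u_j,x(w)\rangle-b(\theta,u_j)\big)^2\le\eta^2 .$$

Finding calibrated weights is a convex problem.

**Theorem 1 (Off-policy Policy Gradient Theorem without Emphatic Weightings).** *There is an absolute constant $c_\star$ with the following property. Let Assumptions 1 and 2 hold, and let $0<\eta\le G$, $0<\delta<1$ and $\ell=\log(C/\delta)$. Take*

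$$k=\Big\lceil\frac{c_\star\ell G^2}{\eta^2}\Big\rceil,\qquad N=\Big\lceil\frac{c_\star C\ell G^2}{\eta^2}\Big\rceil,\qquad\tau\le\min\Big\{\frac\eta{10C},\frac{\eta^2}{256LN}\Big\}.$$

*With probability at least $1-\delta$, calibrated weights exist, and every calibrated $w$ satisfies*

$$\Big\|\frac1N\sum_{l=1}^Nw_l\,\hat g_\theta(S_l)-\nabla J(\theta)\Big\|\le3\eta .$$

The number of states $N$ is what Bernstein's inequality requires when the *exact* emphatic weights are used. The number of constraints is smaller by a factor $C$, so calibrated weights need not resemble the emphatic ones.

We prove a slightly more general statement, which is used again later.

**Lemma 1.** *Let $\nu$ be a probability distribution and $\phi$ a vector-valued function with $\|\phi\|\le1$. Let $\lambda$ be a real function with $\int|\lambda|\,\mathrm d\nu\le R$ and $|\lambda|\le CR$, where $C\ge2$. Let $0<\eta\le R$, and let $x$ satisfy $\|x-\int\lambda\phi\,\mathrm d\nu\|\le\eta/10$. Suppose that*

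$$\ell\ge\log(C/\delta),\qquad k\ge c_\star\ell R^2/\eta^2,\qquad N\ge c_\star C\ell R^2/\eta^2.$$

*Draw $S_1,\dots,S_N$ independently from $\nu$. Let $U$ have $k$ independent rows $u_j$ that are standard Gaussian in the span of the $\phi(S_l)$, and put $x(w)=\frac1N\sum_lw_l\phi(S_l)$.*

*With probability at least $1-\delta$, we have $\sum_j\|u_j\|^2\le4kN$, and the following holds for every $b$ with $\|b-Ux\|\le\eta\sqrt k/2$. The set*

$$\mathcal W=\Big\{w:\ |w_l|\le CR,\quad\tfrac1N\textstyle\sum_l|w_l|\le2R,\quad\|Ux(w)-b\|\le\eta\sqrt k\Big\}$$

*contains $w^*=(\lambda(S_l))_l$, and every $w\in\mathcal W$ satisfies $\|x(w)-x\|\le3\eta$.*

*Proof.* We use two published inequalities, each valid with probability at least $1-\delta$.

- If $Y_1,\dots,Y_N$ are independent copies of a vector with $\|Y\|\le B$ and $\mathbb E\|Y\|^2\le\sigma^2$, their average is within $c\sigma\sqrt{\log(2/\delta)/N}+cB\log(2/\delta)/N$ of $\mathbb EY$ [Pinelis, 1994].
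- If $U$ has $k$ independent standard Gaussian rows and $\mathcal K$ is bounded and symmetric, then every $y\in\mathcal K$ satisfies [Gordon, 1988; Liaw et al., 2017]

$$\sqrt k\,\|y\|\le\|Uy\|+c\,\mathbb E\sup_{z\in\mathcal K}\langle u_1,z\rangle+c\sqrt{\log(2/\delta)}\,\sup_{z\in\mathcal K}\|z\|. \tag{3}$$

We take $c_\star$ large enough that each of the five events below fails with probability at most $\delta/5$.

Since $\int\lambda^2\mathrm d\nu\le CR^2$, the first inequality, applied to $\lambda\phi$ and to $|\lambda|$, gives

$$\|x(w^*)-x\|\le\eta/5,\qquad\tfrac1N\textstyle\sum_l|w_l^*|\le2R .$$

Condition on the states. Gaussian concentration gives $\sum_j\|u_j\|^2\le4kN$ and $\|U(x(w^*)-x)\|\le2\sqrt k\,\eta/5$, each with failure probability at most $e^{-k/2}$. Hence $\|Ux(w^*)-b\|\le\frac9{10}\eta\sqrt k$, and $w^*\in\mathcal W$.

Let $\mathcal K$ be the set of vectors $x(w)$ for which $w$ satisfies the first two constraints. It is convex and symmetric, with radius at most $2R$. Write $Z_l=\langle u_1,\phi(S_l)\rangle$, a centred Gaussian of variance at most one. For every such $w$ and every $t\ge0$,

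$$\langle u_1,x(w)\rangle\le2Rt+\frac{CR}N\sum_l(|Z_l|-t)_+ .$$

Now $\mathbb E(|Z_l|-t)_+\le e^{-t^2/2}$. Taking $t=\sqrt{2\log C}$ gives

$$\mathbb E\sup_{z\in\mathcal K}\langle u_1,z\rangle\le R\big(2\sqrt{2\log C}+1\big).$$

For $w\in\mathcal W$, the vector $y=x(w)-x(w^*)$ lies in $2\mathcal K$ and satisfies $\|Uy\|\le2\eta\sqrt k$. By (3),

$$\|y\|\le2\eta+cR\sqrt{\ell/k}\le\tfrac52\eta .$$

Adding $\|x(w^*)-x\|\le\eta/5$ finishes the proof. None of the five events depends on $b$. $\square$

*Proof of Theorem 1.* Apply Lemma 1 with $\nu=d_\mu$, $\phi=\hat g_\theta/G$, $\lambda=Gw_\theta$, $R=G$ and $x=\nabla J(\theta)$. By (1),

$$\Big\|x-\int\lambda\phi\,\mathrm d\nu\Big\|\le C\tau\le\eta/10 .$$

By (2), the probe errors have root mean square at most $4\sqrt{L\tau N}\le\eta/4$. The weights $w_\theta(S_l)$ are therefore calibrated. Conversely, $Gw\in\mathcal W$ for every calibrated $w$. $\square$

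Theorem 1 evaluates only policies that the actor can represent, and requires $\tau$ to be polynomially smaller than $\eta$. For stochastic policies this loss of accuracy can be avoided by evaluating other nearby policies. Below, $\tilde O$ hides powers of $\log(C/(\tau\delta))$.

**Theorem 2 (Gradients at the Rate of Evaluation).** *Suppose the discount is a constant $\gamma$, rewards lie in $[0,1]$, and $m_\theta$ has mass one. Suppose $\|\nabla_\theta\log\pi_\theta\|\le1$ and Assumption 2 holds. Let $0<\tau<1$. Consider any method that, given a dataset, estimates the objective of each fixed policy $\pi'$ with $\frac12\pi_\theta\le\pi'\le\frac32\pi_\theta$ to within $\tau$, with probability at least $1-\delta'$.*

*Then $K=\tilde O(\tau^{-2})$ runs of the method on the same dataset, together with $\tilde O(C\tau^{-2})$ further behaviour states, estimate $\nabla J(\theta)$ to within $\tilde O(\tau/(1-\gamma))$ in Euclidean norm, with probability at least $1-2\delta-K\delta'$.*

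The proof is in Appendix A. Whenever these policies can be evaluated at rate $n^{-1/2}$, the whole gradient can be estimated at that rate up to logarithms, in any dimension and with no additional function class.

## 4 Actor-Critic with Calibrated Weightings

Gradient ascent takes $O(\varepsilon^{-2})$ steps, so applying Theorem 1 at every step would use about $\varepsilon^{-4}$ critic calls. We reduce this by calibrating *changes* in the gradient. Differencing is the idea behind SPIDER [Fang et al., 2018]. Calibration errors need not have mean zero, so we arrange the differences in a binary tree, as in Arora et al. [2023].

Fix $0<\varepsilon\le G$ and set $n=\lceil\log_2(G/\varepsilon)\rceil$. The *level* of an integer $t\ge0$ is the largest $j\le n$ such that $2^j$ divides $t$. Define

$$R_j=2^j\varepsilon,\qquad C_j=\frac{2CG}{R_j},\qquad\eta_j=\frac{2^{(j-n)/4}\varepsilon}{80},$$

$$T=\Big\lfloor\frac{8L\Delta}{\varepsilon^2}\Big\rfloor,\qquad\ell=\log\frac{2CG(T+1)}{\varepsilon\delta}.$$

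To *calibrate at level $j$* means to run the construction of Lemma 1 with $(R_j,C_j,\eta_j,\ell)$ and return $x(w)$ for some $w\in\mathcal W$. We use fresh samples and the smallest permitted values $k_j,N_j$. If $\mathcal W$ is empty, we return zero.

**Algorithm 1.** For $t=0,1,\dots,T$, with $j$ the level of $t$:

1. Call the critic at $\theta_t$.
2. If $j=n$, calibrate with $\nu=d_\mu$, $\phi=\hat g_{\theta_t}/G$ and measurements $b(\theta_t,u)$. Call the result $z_t$.
3. If $j<n$, let $t'=t-2^j$. Let $\nu$ be the product of $d_\mu$ and the uniform distribution on $\{1,2\}$. With $\operatorname{proj}$ denoting projection onto the unit ball, set
$$\phi(s,1)=\frac{\hat g_{\theta_t}(s)}G,\qquad\phi(s,2)=\operatorname{proj}\Big(\frac{\hat g_{\theta_t}(s)-\hat g_{\theta_{t'}}(s)}{R_j/4}\Big).$$
Calibrate with measurements $b(\theta_t,u)-b(\theta_{t'},u)$, and add the result to $z_{t'}$ to obtain $z_t$.
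4. If $\|z_t\|\le3\varepsilon/4$, return $\theta_t$. Otherwise set $\theta_{t+1}=\theta_t+\dfrac\varepsilon{2L}\dfrac{z_t}{\|z_t\|}$.

The actor uses neither importance sampling ratios nor the behaviour policy's action probabilities. It is the same for stochastic and deterministic policies.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let*

$$\tau\le c\min\Big\{\frac{\varepsilon^2}{CG},\frac{\varepsilon^4}{\ell CLG^2}\Big\}.$$

*With probability at least $1-\delta$, every step of Algorithm 1 increases $J$ by at least $\varepsilon^2/(8L)$, and the algorithm returns an $\varepsilon$-stationary point. It draws $O(C\ell G^2/\varepsilon^2)$ states per iteration, and the total number of critic calls is*

$$O\Big(\ell\,\frac{GL\Delta}{\varepsilon^3}+\ell\,\frac{G^2}{\varepsilon^2}\Big).$$

*Proof.* We check the hypotheses of Lemma 1 at each iteration, conditionally on the past and with failure probability $\delta/(T+1)$. Since $\varepsilon\le R_j\le2G$, we have $\eta_j\le R_j$ and $C\le C_j\le2CG/\varepsilon$.

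At level $n$, take $x=\nabla J(\theta_t)$ and $\lambda=Gw_{\theta_t}$ as in Theorem 1, noting that $R_n\ge G$.

At a level $j<n$, take $x=\nabla J(\theta_t)-\nabla J(\theta_{t'})$. By (1),

$$x=\int g_{\theta_t}\,\mathrm d(m_{\theta_t}-m_{\theta_{t'}})+\int(g_{\theta_t}-g_{\theta_{t'}})\,\mathrm dm_{\theta_{t'}} .$$

Set

$$\lambda(s,1)=2G\big(w_{\theta_t}(s)-w_{\theta_{t'}}(s)\big),\qquad\lambda(s,2)=\tfrac12R_j\,w_{\theta_{t'}}(s).$$

The step length gives $\frac L2\|\theta_t-\theta_{t'}\|\le R_j/4$. The assumptions then give $\int|\lambda|\,\mathrm d\nu\le R_j/2$ and $|\lambda|\le2CG=C_jR_j$. They also give $\|g_{\theta_t}-g_{\theta_{t'}}\|\le R_j/4$, so the projection in step 3 cannot increase the critic's error. Thus, at every level,

$$\Big\|x-\int\lambda\phi\,\mathrm d\nu\Big\|\le3C\tau\le\eta_j/10,$$

where we used $\eta_j\ge\varepsilon^2/(160G)$.

By (2), the measurements have root mean square error at most $8\sqrt{L\tau N_j}$. We have

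$$N_j=O\Big(\frac{CG\ell R_j}{\eta_j^2}\Big)=O\Big(\frac{C\ell G^2}{\varepsilon^2}\Big),\qquad\frac{\eta_j^2}{N_j}\ge\frac{c\,\eta_j^4}{CG\ell R_j}\ge\frac{c\,\varepsilon^4}{C\ell G^2}.$$

The bound on $\tau$ therefore makes this error at most $\eta_j/2$. By Lemma 1 and a union bound, with probability at least $1-\delta$ every calibration at level $j$ has error at most $3\eta_j$.

The level of $t'$ exceeds that of $t$, so $z_t$ is a sum of at most one calibration from each level. Hence

$$\|z_t-\nabla J(\theta_t)\|\le\sum_{j=0}^n3\eta_j\le\frac{3\varepsilon}{80(1-2^{-1/4})}<\frac\varepsilon4 .$$

If the algorithm returns, then $\|\nabla J(\theta_t)\|\le\varepsilon$. Otherwise $\langle\nabla J(\theta_t),z_t/\|z_t\|\rangle\ge\varepsilon/2$, and

$$J(\theta_{t+1})-J(\theta_t)\ge\frac{\varepsilon^2}{4L}-\frac{\varepsilon^2}{8L}=\frac{\varepsilon^2}{8L}.$$

This can happen at most $T$ times.

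An iteration at level $j$ makes at most $1+2k_j=O(\ell\,4^j2^{(n-j)/2})$ calls. At most $T2^{-j}$ of the indices $1,\dots,T$ have level $j$. The total is

$$O\Big(\ell4^n+\ell T\sum_{j=0}^n2^{(n+j)/2}\Big)=O(\ell4^n+\ell T2^n).\qquad\square$$

If each of the actor's policies can be evaluated from polynomially many transitions, the whole procedure has polynomial sample complexity. One such critic is fitted Q-evaluation under coverage and Bellman completeness [Le et al., 2019]. The exponent $\varepsilon^{-3}$ is also that of the trajectory count for on-policy variance-reduced methods [Cesani et al., 2026].

## 5 Lower Bounds

We now ask whether more data could replace the probes, and whether a better actor could use fewer. Both constructions hide a direction in the emphatic weighting. For a unit vector $u\in\mathbb R^D$, the *cap of measure $1/C$* is the set $\{\xi:\langle u,\xi\rangle\ge t\}$ that has this measure under the uniform distribution on the sphere. We need two standard facts.

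**Lemma 2.** *Let $D\ge16$ and $C\ge2$.*

*(a) The uniform distribution on the cap has mean $\Lambda u$, where $\Lambda\ge c\min\{1,\sqrt{\log C/D}\}$.*

*(b) Let $O$ be a uniformly random orthogonal matrix and $u=Oe_1$. Suppose $y_1,\dots,y_n$, with $n\le D$, are chosen adaptively, and $O^\top y_j$ is revealed after each choice. The projection of $u$ onto their span has expected squared norm at most $n/D$.*

*Proof.* (a) The density of $\langle u,\xi\rangle$ is proportional to $(1-t^2)^{(D-3)/2}$, and is at least $c\sqrt D\,e^{-Dt^2}$ on $[0,\frac12]$. Integrating over $[t,2t]$ gives

$$\Pr(\langle u,\xi\rangle\ge t)\ge ce^{-4Dt^2}\qquad\text{for }D^{-1/2}\le t\le\tfrac14 .$$

For $C$ above an absolute constant, the threshold of the cap is therefore at least $\min\{\frac14,\sqrt{\log C/(8D)}\}$. For smaller $C$, use $\Lambda\ge\mathbb E|\langle u,\xi\rangle|\ge c/\sqrt D$.

(b) By Gram–Schmidt, adding a new direction whenever a choice is redundant, we may take the $y_j$ orthonormal. Given the past, $O^\top y_j$ is uniform among unit vectors orthogonal to the earlier answers. The answers thus form a uniformly random frame, and $\mathbb E\langle u,y_j\rangle^2=1/D$. $\square$

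### 5.1 The Drawback of a Single Critic

The first bound gives the learner complete episodes and entire action-value functions. Uninformative state labels and long corridors were used in offline lower bounds by Foster et al. [2022] and Jia et al. [2024].

**Theorem 4.** *Let $C\ge4$, $k\ge1$, $H\ge3$ and $\tau>0$. There is a family of two-action tasks with episodes of length $2H$ and uniformly random behaviour, satisfying Assumptions 1 and 2 with $G=L=\Delta=1$, for which the following holds.*

*Suppose an algorithm sees $n\le2^{H-3}$ behaviour episodes. For $k$ adaptively chosen parameters $\theta$, it also receives the exact function $q_\theta$ and a $\tau$-accurate value of $J(\theta)$. Then on some task, for some such values, its estimate of $\nabla J(0)$ has error at least*

$$c\min\{1,\sqrt{\log C/k}\}$$

*with probability at least $1/2$.*

*Proof.* Let $D=16(k+1)$. Draw independent uniform unit vectors $u,\xi_1,\dots,\xi_Z\in\mathbb R^D$, where $Z$ will be large. Let $I$ be the set of labels $l$ for which $\xi_l$ lies in the cap of measure $2/C$ around $u$.

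An episode starts with a uniform label from $I$. For the first $H$ steps, the state consists of the time and the label, and rewards are zero. Action *stay* keeps the label, and action *switch* replaces it by a uniform label from $\{1,\dots,Z\}$. For the last $H$ steps, the state consists of the time and the vector $\xi$ of the final label. The two actions then give rewards $1$ and $0$. There is no discounting within an episode, and the interest is one on the first step and zero elsewhere.

The actor always stays in the first half. In the second half it takes the rewarding action with probability $\sigma(\langle\theta,\xi\rangle)$, where $\sigma$ is the logistic function. Assumption 1 holds, and

$$J(\theta)=\frac1{2|I|}\sum_{l\in I}\sigma(\langle\theta,\xi_l\rangle),\qquad\nabla J(0)=\frac1{8|I|}\sum_{l\in I}\xi_l .$$

At each step the behaviour gives every label in $I$ probability at least $1/Z$, so $w_\theta\le Z/|I|$. With probability tending to one as $Z\to\infty$, we have $Z/|I|\le C$ and $\|\nabla J(0)-\Lambda u/8\|\le\Lambda/100$. The family consists of the tasks with these two properties.

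Let $F$ be the set of at most $nH$ labels drawn by switch actions in the data. Up to an event of vanishing probability, we may couple the starting labels with uniform draws from $I\setminus F$. We report $J(\theta)$ with $I\setminus F$ in place of $I$, which is $\tau$-accurate for large $Z$. With probability at least $7/8$ every episode contains a switch, and then every vector in the data has its label in $F$.

Write $u=Oe_1$ and $\xi_l=O\xi_l^0$ for $l\notin F$, where $O$ is uniformly random and the $\xi_l^0$ are independent uniform vectors. Reveal the behaviour actions, all labels in the data, the vectors indexed by $F$, and all the $\xi_l^0$. This information is independent of $O$, because $I\setminus F$ is determined by the $\xi_l^0$. On the events above it determines the data. Given this information, the answer to a query $\theta$ is a function of $O^\top\theta$.

Treat the algorithm's output as query $k+1$. By Lemma 2(b) and Markov's inequality, with probability at least $7/8$ the vector $u$ is at distance at least $1/\sqrt2$ from the span of the queries. The error is then at least $\Lambda/(8\sqrt2)-\Lambda/100$.

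All these events hold together with probability at least $3/4-o(1)$. Averaging over tasks and applying Lemma 2(a) completes the proof. $\square$

Thus the number of probes in Theorem 1 is optimal at constant confidence. The case $k=1$ covers every method that combines the current critic with an estimate of the emphatic weighting, however that estimate is learned. Even with a perfect critic and $C=4$, such a method has constant gradient error on some task unless it sees exponentially many episodes.

### 5.2 The Cost of Not Knowing the Emphatic Weighting

With the emphatic weighting available, gradient ascent needs $O(L\Delta/\varepsilon^2)$ critic calls. We now give the actor every other quantity in (1).

**Theorem 5.** *Fix $G,L,\Delta>0$. For all sufficiently small $\varepsilon$ and all $C\ge2$, there is a family of tasks with a deterministic actor, satisfying Assumptions 1 and 2, for which the following holds.*

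*Suppose a randomized algorithm knows the policy parameterization and the distribution of the behaviour data. Suppose each critic call returns $v_\theta$ and $g_\theta$ exactly at every state. If the algorithm finds an $\varepsilon$-stationary point with probability at least $1/2$ on every task, its worst-case number of calls is at least*

$$c\,\frac{GL\Delta\log C}{\varepsilon^3}.$$

The proof is in Appendix B. For fixed $G,L,\Delta,\delta$ and small $\varepsilon$, Theorems 3 and 5 agree up to a constant when $C\ge1/\varepsilon$, and up to $\log(1/\varepsilon)$ otherwise.

## 6 Conclusions and Future Work

An off-policy actor can follow the true gradient without estimating or representing the emphatic weighting. Policy evaluation and behaviour states suffice for any regular stochastic or deterministic actor. The number of critic calls is independent of the actor's size and logarithmic in coverage, and we identified its optimal order.

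The results assume an accurate critic and independent behaviour states, and they concern stationarity rather than global optimality. Algorithm 1 is a batch method that we have not tested empirically. Theorem 5 concerns first-order information at the policy's own action, and its behaviour policy covers the target's states but not its first action. For actors that may inspect the entire function $q_\theta$, the optimal number of calls for stationarity remains open.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
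- L. Cesani, M. Papini, M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.
- T. Degris, M. White, R. Sutton. Off-policy actor-critic. *ICML*, 2012.
- J.-C. Deville, C.-E. Särndal. Calibration estimators in survey sampling. *JASA*, 1992.
- C. Fang, C. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.
- Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.
- E. Graves, E. Imani, R. Kumaraswamy, M. White. Off-policy actor-critic with emphatic weightings. *JMLR*, 2023.
- A. Huang, N. Jiang. Occupancy-based policy gradient: Estimation, convergence, and optimality. *NeurIPS*, 2024.
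- E. Imani, E. Graves, M. White. An off-policy policy gradient theorem using emphatic weightings. *NeurIPS*, 2018.
- Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*, 2024.
- N. Kallus, M. Uehara. Statistically efficient off-policy policy gradients. *ICML*, 2020.
- R. Laroche, R. Tachet des Combes. Dr Jekyll and Mr Hyde: The strange case of off-policy policy updates. *NeurIPS*, 2021.
- H. Le, C. Voloshin, Y. Yue. Batch policy learning under constraints. *ICML*, 2019.
- X. Li, Y. Zhang, N. Jiang. Beyond state-wise mirror descent: Offline policy optimization with parametric policies. arXiv:2602.23811, 2026.
- C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*, 2017.
- Y. Liu, A. Swaminathan, A. Agarwal, E. Brunskill. Off-policy policy gradient with state distribution correction. *UAI*, 2019.
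- N. Maheswaranathan, L. Metz, G. Tucker, D. Choi, J. Sohl-Dickstein. Guided evolutionary strategies. *ICML*, 2019.
- S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.
- Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 2017.
- C. Ni, R. Zhang, X. Ji, X. Zhang, M. Wang. Optimal estimation of policy gradient via double fitted iteration. *ICML*, 2022.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
- D. Silver et al. Deterministic policy gradient algorithms. *ICML*, 2014.
- R. Sutton, D. McAllester, S. Singh, Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*, 2000.
- R. Sutton, A. Mahmood, M. White. An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR*, 2016.
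- S. Tosatto, A. Patterson, M. White, A. Mahmood. A temporal-difference approach to policy gradient estimation. *ICML*, 2022.
- N. Vijayan, L. A. Prashanth. Smoothed functional-based gradient algorithms for off-policy reinforcement learning. *Systems & Control Letters*, 2021.
- Y. Wang, S. Du, S. Balakrishnan, A. Singh. Stochastic zeroth-order optimization in high dimensions. *AISTATS*, 2018.
- T. Xu, Z. Yang, Z. Wang, Y. Liang. Doubly robust off-policy actor-critic: Convergence and optimality. *ICML*, 2021.
- S. Zhang, B. Liu, H. Yao, S. Whiteson. Provably convergent two-timescale off-policy actor-critic with function approximation. *ICML*, 2020.
- Y. Zhou, Z. S. Wu, A. Banerjee. Bypassing the ambient dimension: Private SGD with gradient subspace identification. *ICLR*, 2021.

## A Proof of Theorem 2

Write $H=1/(1-\gamma)$ and $\pi=\pi_\theta$. We apply Lemma 1 to state-action pairs, with

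$$\nu=d_\mu\times\pi,\qquad\phi=\nabla_\theta\log\pi,\qquad\lambda=w_\theta(q_\theta-v_\theta),\qquad R=H .$$

The actor can sample these actions itself, since they are never executed. By (1), $\int\lambda\phi\,\mathrm d\nu=\nabla J(\theta)$.

Take $\ell=\log(C/\delta)$, $k=\lceil c_\star\ell/\tau^2\rceil$ and $N=\lceil c_\star C\ell/\tau^2\rceil$. The lemma then applies to every $\eta\in[H\tau,H]$. For a target error above $H$, the zero vector suffices. It remains to measure each $\langle u_j,\nabla J(\theta)\rangle$ to within $\tilde O(H\tau)$.

**Tilted policies.** Let $B=\sqrt{2\log(k/(\tau\delta))}$. For a probe $u$, let $f$ be $\langle u,\phi\rangle$ clipped to $[-B,B]$. Then

$$\mathbb E_u\Big|\int\lambda f\,\mathrm d\nu-\langle u,\nabla J(\theta)\rangle\Big|\le He^{-B^2/2}=\frac{H\tau\delta}k .$$

With probability at least $1-\delta$, this clipping error is at most $H\tau$ for all $k$ probes. Define

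$$\pi_h(a|s)=\pi(a|s)\Big(1+h\big(f(s,a)-\mathbb E_{a'\sim\pi}f(s,a')\big)\Big),\qquad|h|\le h_0=\frac1{4BH}.$$

For real $h$ this is a policy between $\frac12\pi$ and $\frac32\pi$. Let $\Phi(h)$ be its objective.

For complex $|h|\le h_0$, the measure $\pi_h(\cdot|s)$ has total variation at most $1+1/(2H)$. Its discounted kernel therefore has norm at most $1-1/(2H)$, and its expected reward has modulus at most $3/2$. The Neumann series shows that $\Phi$ is analytic on this disc, with $|\Phi|\le3$. Differentiating the series, as in (1), gives $\Phi'(0)=\int\lambda f\,\mathrm d\nu$.

**Differentiation.** Let $r=\lceil\log_2(2/\tau)\rceil$. By Cauchy's estimates, the Taylor polynomial $p$ of degree $r$ is within $3\cdot2^{-r}\le3\tau$ of $\Phi$ on $[-h_0/2,h_0/2]$.

Evaluate $\pi_h$ at the $r+1$ Chebyshev nodes of this interval, and let $\hat p$ interpolate the results. The Lebesgue constant of these nodes is at most $1+\log(r+1)$. If the evaluations are $\tau$-accurate, then $|\hat p-p|\le4\tau(1+\log(r+1))$ on the interval.

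Bernstein's inequality states that a polynomial of degree $r$ bounded by one on $[-a,a]$ has derivative at most $r/a$ at zero. Hence

$$|\hat p'(0)-\Phi'(0)|\le32BHr\big(1+\log(r+1)\big)\tau=\tilde O(H\tau).$$

The $K=k(r+1)$ policies are chosen independently of the dataset. All evaluations are therefore accurate with probability at least $1-K\delta'$, and Lemma 1 completes the proof. $\square$

## B Proof of Theorem 5

We build a chain in the manner of Carmon et al. [2020] and Arjevani et al. [2023]. Each link has a hidden direction that enters the gradient only through the emphatic weighting. Finding that direction reveals a coordinate, which activates the next link.

### B.1 The function

Fix a smooth nondecreasing function $\omega$ that equals $0$ exactly on $(-\infty,\frac14]$ and $1$ exactly on $[\frac12,\infty)$. Define

$$\varphi(0)=0,\qquad\varphi'(a)=\omega(-a)+\omega(a)-\omega(a-\tfrac12),\qquad\zeta(a)=2+\arctan a .$$

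Then $0\le\varphi'\le1$ and $\varphi\le1$. The derivative $\varphi'$ vanishes on $[-\frac14,\frac14]\cup[1,\infty)$ and equals one on $(-\infty,-\frac12]\cup[\frac12,\frac34]$.

Let $\theta=(x,y)\in\mathbb R^{T\times Q}\times\mathbb R^D$ and $\theta_0=0$. Independently draw uniform indices $j_1,\dots,j_T\in\{1,\dots,Q\}$ and uniform unit vectors $u_0,\dots,u_{T-1}\in\mathbb R^D$. Put $a_0=1$, $a_t=x_{t,j_t}$ and $b_t=\langle u_t,y\rangle$. Define

$$\chi_t=\omega(a_t-\tfrac14)\Big(1-\omega\Big(\sum_{l>t}\omega(a_l)^2\Big)\Big),$$

$$E=\sum_{t=0}^{T-1}\chi_t\big(b_t+\omega(b_t)\zeta(a_{t+1})\big),\qquad F=A\sum_{t=1}^T\varphi(a_t)+E .$$

If $\chi_t\ne0$, then $a_t>\frac12$ and $a_l<\frac12$ for all $l>t$. So at most one $\chi_t$ is nonzero at any point, and all derivatives of the others vanish there.

The inner sum matters only where it is at most $\frac12$. There its gradient is bounded, and its Hessian is diagonal and bounded. Consequently, on $\|y\|\le4$, the function $E$ and its first two derivatives are bounded in operator norm by an absolute constant $c_0$. We also have $0\le\partial E/\partial b_t\le c_0$ everywhere. Set $A=12(c_0+1)$.

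Next we limit the size of queries. Let $\Pi$ be a smooth, radial, 1-Lipschitz map with bounded second derivative, such that $\Pi(z)=z$ for $\|z\|\le3$ and $\|\Pi\|\le4$. Let $B$ be the radial function with

$$B(0)=0,\qquad\nabla B(z)=(A+c_0+1)\,\omega(\|z\|-2)\,z/\|z\| .$$

Define

$$X=\sqrt T\,\Pi(x/\sqrt T),\qquad Y=\Pi(y),\qquad P=T\,B(x/\sqrt T)+B(y),$$

$$f(\theta)=F(X,Y)-P .$$

Then $f(0)=0$ and $f\le AT+c_0$.

### B.2 Stationary points

**Claim.** *For $T$ above an absolute constant, $\|\nabla f(\theta)\|\le\frac14$ implies $X_{T,j_T}>\frac34$.*

*Proof.* If $\|x\|>3\sqrt T$ or $\|y\|>3$, the gradient of $P$ dominates and $\|\nabla f\|\ge1$. So $X=x$ and $Y=y$, and

$$\nabla f=\nabla F-(\lambda x,\lambda'y),\qquad\lambda,\lambda'\ge0 .$$

Here $\lambda=0$ unless $\|x\|\ge2\sqrt T$, and $\lambda'=0$ unless $\|y\|\ge2$.

The vector $A\nabla_x\sum_t\varphi(a_t)-\lambda x$ has norm at most $c_0+1$. Its two terms can cancel only in coordinates $a_t\in(\frac14,1)$, and these have total norm at most $\sqrt T$. Hence $\lambda(\|x\|-\sqrt T)\le c_0+1$, which gives

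$$\lambda\|x\|\le2(c_0+1),\qquad\lambda\le\frac{c_0+1}{\sqrt T},\qquad\sum_{t=1}^T\varphi'(a_t)^2\le\Big(\frac{3(c_0+1)}A\Big)^2=\frac1{16}.$$

In particular, each $a_t$ lies in $(-\frac12,\frac12)$ or exceeds $\frac34$.

Let $t$ be the largest index with $a_t>\frac34$, and suppose $t<T$. For $l>t$ we have $\omega(a_l)\le\varphi'(a_l)$, so $\chi_t=1$ near $\theta$. Thus $\nabla_yF$ is $u_t$ times a number that is at least one.

Since $\|\nabla_yF-\lambda'y\|\le\frac14$, we must have $\|y\|\ge2$, and the angle between $y$ and $u_t$ is at most $\arcsin\frac14$. Therefore $b_t\ge1$, and

$$\frac{\partial f}{\partial a_{t+1}}=A\varphi'(a_{t+1})+\zeta'(a_{t+1})-\lambda a_{t+1}\ge\frac45-\frac{c_0+1}{2\sqrt T}>\frac14 .$$

This is a contradiction. $\square$

### B.3 The task

For small $\beta>0$, take $D=\lfloor c\log C/\beta^2\rfloor$. By Lemma 2(a), the constant can be chosen so that caps of measure $1/C$ have $\Lambda\ge c_0\beta$.

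Episodes have two undiscounted steps. At the start state $s_0$, the action $(x',y',z')$ gives reward

$$\beta\big(F(x',y')-\langle\nabla_yF(x',y'),y'\rangle-z'\big).$$

The next state is a unit vector $\xi$. With probability $p_t=(\beta/\Lambda)\,\partial E/\partial b_t$, evaluated at $(x',y')$, it is uniform on the cap around $u_t$. Otherwise it is uniform on the sphere. At most one $p_t$ is nonzero, and it lies in $[0,1]$. By construction,

$$\mathbb E\xi=\beta\,\nabla_yF(x',y').$$

At $\xi$, the action is a real number and the reward equals the action.

The actor outputs $(X,Y,P)$ at $s_0$ and $\langle\xi,Y\rangle$ at $\xi$. This parameterization does not depend on the hidden variables.

At $s_0$, the behaviour takes an additional isolated action that gives reward zero and a uniform next state. At $\xi$, it takes a standard Gaussian action. Its data are therefore independent of the hidden variables. The interest is one at $s_0$ and zero elsewhere, so $m_\theta$ has mass one and $w_\theta\le C$.

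The action values at the start state are

$$q_\theta\big(s_0,(x',y',z')\big)=\beta\big(F(x',y')+\langle\nabla_yF(x',y'),Y-y'\rangle-z'\big).$$

At the policy's action, this has value $\beta f(\theta)$ and gradient $\beta(\nabla_xF(X,Y),0,-1)$. Hence $J=\beta f/2$, and (1) follows from the chain rule. The values and local gradients at the states $\xi$ are known in advance. So *a critic call reveals at most $F(X,Y)$ and $\nabla_xF(X,Y)$.*

Suppose $\beta^2T\le1$. Then $g_\theta$ is bounded by an absolute constant $G_0$, because $\nabla_xF$ and $\nabla P$ have norm $O(\sqrt T)$. It is also Lipschitz with an absolute constant, because the Hessians of $F$ and $P$ are bounded and the second derivative of $X$ is $O(1/\sqrt T)$. The vector $(p_t)$ is Lipschitz in $\ell_1$, because at most one entry has a nonzero gradient at each point. So the three regularity bounds of Assumption 1 hold with absolute constants $G_0,L_0$.

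Finally, we rescale. Set $\kappa=G/G_0$ and $\rho=\kappa L_0/L$. Replace the actor $\pi_\theta$ by $\pi_{\theta/\rho}$, and multiply all rewards by $\kappa\rho$. Take

$$\beta=8\varepsilon/\kappa,\qquad T=\lfloor c\Delta/(\rho\varepsilon)\rfloor .$$

For small $\varepsilon$, both $T$ and $D$ are large and $\beta^2T\le1$. Assumption 1 holds with the required $G,L,\Delta$, and $\nabla J(\theta)=4\varepsilon\nabla f(\theta/\rho)$. Moreover,

$$TD\ge c\,\frac{GL\Delta\log C}{\varepsilon^3}.$$

### B.4 The number of calls

We simulate the critic in phases. In phase $t$, the algorithm has been told $j_1,\dots,j_t$ and $u_0,\dots,u_{t-1}$. From here on, $a_l$ and $b_l$ are evaluated at the queried point $(X,Y)$.

The simulator answers a query by revealing $b_t$. If $b_t>\frac14$, it also reveals $u_t$ and $j_{t+1}$, and phase $t+1$ begins.

Call a query or output in phase $t$ *lucky* if $|a_l|>\frac14$ for some $l>t$. For a query that is not lucky, the revealed information determines $F$ and $\nabla_xF$. Indeed, for $l>t$ the functions $\varphi(a_l)$, $\omega(a_l)$ and $\chi_l$ vanish together with their derivatives, and $\zeta(a_{t+1})$ matters only if $b_t>\frac14$. We run the algorithm on answers computed in this way, so the simulation agrees with the real interaction until the first lucky query.

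In phase $t$, the indices $j_l$ with $l>t$ are independent of the simulated history. Since $\|X\|\le4\sqrt T$, at most $256T$ coordinates of $X$ exceed $\frac14$ in magnitude. Each query is therefore lucky with probability at most $256T/Q$. Choose $Q$ so large that the total probability of luck, over $TD$ queries and the output, is at most $1/8$.

At the start of phase $t$, the vector $u_t$ is uniform and independent of the history. Let $n=\lfloor D/2048\rfloor$. Since $\|Y\|\le4$, the phase can end within $n$ queries only if the projection of $u_t$ onto their span has norm above $1/16$. By Lemma 2(b), this has probability at most $256n/D\le1/8$.

By Markov's inequality, with probability at least $3/4$ fewer than $T/2$ phases end within $n$ queries. On that event, an algorithm making at most $nT/2$ calls stops before phase $T$. By the claim, its output is $\varepsilon$-stationary only if it is lucky. Its probability of success is therefore at most $\frac14+\frac18<\frac12$. Averaging over the hidden variables proves the theorem. $\square$
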